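# WORST-CASE OPTIMAL SCHEDULES FOR QUADRATIC AND LOGARITHMIC PENALTY PARAMETERS IN SHORT-STEP PATH-FOLLOWING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng's path-following algorithm for linear programming has a quadratic and a logarithmic penalty parameter, and it keeps their ratio fixed. We ask how the two parameters should be moved from one pair of values to another, and we find the exact worst-case answer for problems that are strictly primal and dual feasible. The cost of a schedule is the length of the curve traced by the logarithms of the $m$ normalized slacks, which counts short Newton steps. Suppose that the penalized solutions at the two ends have separation at most $D$, where separation is the inverse hyperbolic cosine of their normalized cross complementarity. Suppose also that the logarithmic parameter may exceed the larger of its end values by a factor of at most $\Gamma$. Then an explicit schedule, otherwise independent of the data, has length at most $\sqrt m\,\Phi(D,\Gamma)$. Here $\Phi$ is the length of a shortest path avoiding a horodisc in the hyperbolic plane. It falls from $2\sinh(D/2)$ at $\Gamma=1$ to $D$ for large $\Gamma$. No smaller constant is valid for all $m$, even for schedules tailored to the problem. We also give an uncapped algorithm that does not know $D$ and reaches a neighborhood of the target in at most $1+\frac{16}{3}\sqrt m\,D$ Newton steps. No nondegeneracy is assumed.

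**Key words.** linear program, path-following, penalty function, Riemannian length, hyperbolic plane

**AMS subject classifications.** 90C05, 90C51, 53C50

## 1. Introduction.

Methods that combine an interior and an exterior penalty go back to Fiacco and McCormick [FiM68]. For the linear program of maximizing $b^Tp$ subject to $t+A^Tp=c$, $t\ge0$, Setiono [Set93] and Tseng [Tse93] apply Newton's method to

$$\frac1{2\epsilon}\|t+A^Tp-c\|^2-\gamma\sum_{j=1}^m\ln t_j-b^Tp$$

while changing $\epsilon$ and $\gamma$. The minimizers form a surface, so a route across this surface has to be chosen. Tseng multiplies both parameters by the same factor and proves linear convergence under a nondegeneracy assumption. He remarks that other choices are possible [Tse93, §5]. Which route is best, and how much is lost by keeping the ratio fixed?

Nesterov and Todd [NeT02] showed that the number of short Newton steps along a curve is measured by its length in the metric of the barrier. We measure this length in the normalized slack vector $v=t/\sqrt{\epsilon\gamma}$, which determines the matrix of the Newton system. Thus a schedule of the parameters has length $\int\|d\ln v\|$. For two points of the surface with normalized slacks $v$ and $v'$, define their *separation* to be

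$$\operatorname{arccosh}\Big(\frac1{2m}\sum_{j=1}^m\Big(\frac{v_j}{v'_j}+\frac{v'_j}{v_j}\Big)\Big).\tag{1.1}$$

We say that a schedule has *cap* $\Gamma\in[1,\infty]$ if $\gamma$ never exceeds $\Gamma$ times the larger of its two end values. For $D>0$ let

$$\Phi(D,\Gamma)=\min\Big\{\,2r+2\,\frac{\sinh(D/2)-\sinh r}{\cosh r}\ \Big|\ r\ge0,\ \cosh^2r\le\Gamma\Big\}.\tag{1.2}$$

In this paper we prove that

$$\sup\ \inf\ \frac{\text{length of the schedule}}{\sqrt m}=\Phi(D,\Gamma).\tag{1.3}$$

The supremum is over all strictly primal and dual feasible linear programs, of all dimensions, and all pairs of points with separation at most $D$. The infimum is over all schedules with cap $\Gamma$ that join the two points. The upper bound is achieved by a schedule that depends only on $D$, $\Gamma$ and the end values of the parameters (Theorem 3.3). The lower bound (Theorem 4.3) holds because the surface of a linear program can reproduce any compact piece of the hyperbolic plane, scaled by $\sqrt m$, to any accuracy. In these examples the fixed-ratio paths are the horocycles.

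The extreme cases are

$$\Phi(D,1)=2\sinh(D/2),\qquad \Phi(D,\Gamma)=D\quad\text{for }\Gamma\ge\cosh^2(D/2).$$

In between, $\Phi$ differs from $\ln\Gamma+\exp(D/2)/\sqrt\Gamma$ by a bounded amount. So, for end points with a common ratio, Tseng's rule is worst-case optimal among schedules that never raise $\gamma$. It can nevertheless be longer than the best schedule by a factor exponential in $D$. We also give an algorithm that attains the uncapped bound without knowing $D$. For any $\rho\le1/4$, it takes at most $\sqrt mD/(\rho(1-\rho))$ Newton steps of size $\rho$ and one last step of size at most $2\rho$ (Theorem 3.5).

Earlier optimality results for lengths concern one-parameter paths. The primal-dual central path is within a factor $\sqrt2$ of a shortest curve [NeT02], and the primal central path of a bounded polytope is within a factor $O(m^{1/4})$ [NeN08]. We shall see that no constant-factor comparison with the ambient distance holds on the penalty surface. Surfaces of analytic centers are studied in [MTY95] and [NeN98], and returning to a larger barrier parameter is a known device for warm starts [YiW02]. Bounds of order $\sqrt m$ times a logarithm from an arbitrary positive start are also known, through homogeneous formulations [YTM94], [AnY99], to which our algorithm is related. The case $\Gamma=1$ of our upper bound resembles the square-root bound of Dvurechensky and Nesterov [DvN24], without its logarithmic factor. To our knowledge, the exact worst-case cost has not been determined for any such surface, nor has the exact price of a cap on the barrier parameter.

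We borrow from two further sources. Permenter [Per22] analyzes quadratic programs in the variable $\ln v$, using a divergence that equals $2m(\cosh D-1)$ at separation $D$. The inequality behind our Lemma 3.1 is his, as is the use of a Newton step that is affine in a suitably chosen parameter. Second, (1.1) turns out to be the pseudo-distance of a pseudo-hyperbolic space [GlM21], in which the penalty surface is spacelike. Comparisons between intrinsic distance and pseudo-distance are familiar in that setting (see [LTW20], [MaV23]), and the existence of some uncapped schedule of length $\sqrt mD$ is a statement of this kind. Hyperbolic local models of barriers appear in [Hil19]. Our proofs use no results from these papers.

Section 2 sets up the surface and states the algorithm. Section 3 proves the upper bounds, §4 proves the lower bound, and §5 discusses extensions.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$-norm, $e$ for the vector of ones, and $V=\operatorname{Diag}(v)$. Scalar functions act on vectors componentwise. A dot denotes differentiation along a curve. Steps are counted in exact arithmetic.

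## 2. Algorithm description.

As in [Tse93], we allow some of the equality constraints to be kept exact. The dual and primal problems are

$$\text{minimize }-b^Tp\quad\text{subject to }t+A^Tp=c,\ Bt=d,\ t\ge0,\tag{$\mathcal D$}$$

$$\text{minimize }c^Tx+d^Ty\quad\text{subject to }Ax=b,\ z=x+B^Ty\ge0,\tag{$\mathcal P$}$$

where $t,x,z\in\Re^m$. The following is assumed throughout.

**Assumption A.** (a) $(\mathcal P)$ has a feasible solution with $z>0$. (b) $(\mathcal D)$ has a feasible solution with $t>0$. (c) $A$ has full row rank.

For $\epsilon,\gamma>0$, the penalty function of §1 has a unique minimizer subject to $Bt=d$ and $t>0$ [Tse93, §2]. Its Hessian is positive definite, so the minimizer depends smoothly on $(\epsilon,\gamma)$. It is characterized by $t>0$ and

$$t+A^Tp-c=\epsilon x,\quad Ax=b,\quad Bt=d,\quad z=x+B^Ty,\quad t_jz_j=\gamma\ \ \forall j.\tag{2.1}$$

We change parameters and variables to

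$$\pi=(\alpha,\beta)=\big(\sqrt{\epsilon/\gamma},\ 1/\sqrt{\epsilon\gamma}\big),\qquad q=(w,v)=(\alpha z,\beta t).$$

Thus $\epsilon=\alpha/\beta$ and $\gamma=1/(\alpha\beta)$. For any $\pi\in\Re^2$, let $\mathcal A(\pi)$ be the set of $(w,v)$ such that, for some $\hat x,\hat y,\hat p$,

$$v+A^T\hat p-\beta c=\hat x,\quad A\hat x=\alpha b,\quad Bv=\beta d,\quad w=\hat x+B^T\hat y.\tag{2.2}$$

Then (2.1) says that $q\in\mathcal A(\pi)$ and $w_jv_j=1$ for all $j$. For $\pi>0$ we denote this point by $q(\pi)=(w(\pi),v(\pi))$. The purpose of the change is that (2.2) is jointly linear in $\pi$ and $q$. In particular, each $\mathcal A(\pi)$ is a translate of the subspace $\mathcal L=\mathcal A(0)$.

Define the indefinite symmetric form

$$\langle q,q'\rangle=\frac{w^Tv'+v^Tw'}{2m}.$$

For $\pi=0$, (2.2) gives $w^Tv=\hat x^Tv=\|\hat x\|^2$. Hence

$$\langle q,q\rangle\ge0\qquad\forall q\in\mathcal L.\tag{2.3}$$

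The separation (1.1) is $\operatorname{sep}(\pi,\pi')=\operatorname{arccosh}\langle q(\pi),q(\pi')\rangle$.

A *schedule* is a piecewise continuously differentiable curve $\pi(s)>0$ on a compact interval. Its *length* is $\int\|V^{-1}\dot v\|\,ds$, where $v=v(\pi(s))$. Since $w_j=1/v_j$ along a schedule, we have

$$\langle q,q\rangle=1,\qquad\langle\dot q,\dot q\rangle=-\|V^{-1}\dot v\|^2/m.\tag{2.4}$$

A fixed-ratio schedule is a straight segment on which $\alpha$ is constant.

We next describe the Newton step. For $v>0$ and $\delta\in\Re^m$ put

$$\mathcal N(v,\delta)=\big(V^{-1}(e-\delta),\ V(e+\delta)\big).$$

For every $\bar q=(\bar w,\bar v)$ and every $\pi\in\Re^2$, exactly one point of this form lies in $\bar q+\mathcal A(\pi)$. For existence, minimize the strictly convex quadratic

$$\tfrac12\|v'-\bar v+A^T\hat p-\beta c\|^2-\alpha b^T\hat p+\bar w^Tv'+\tfrac12\|V^{-1}v'-2e\|^2\tag{2.5}$$

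over $(v',\hat p)$ subject to $B(v'-\bar v)=\beta d$. With $\delta=V^{-1}v'-e$, the optimality conditions are (2.2) for $\mathcal N(v,\delta)-\bar q$. For uniqueness, apply (2.3) to the difference of two such points, which gives $-\|\delta-\delta'\|^2\ge0$.

We call this point the *Newton point* from $v$ in $\bar q+\mathcal A(\pi)$, and we call $\|\delta\|$ the *size* of the step. By linearity and uniqueness, $\delta$ is an affine function of $(\bar q,\pi)$.

The following algorithm, which we call HPF (for Hyperbolic Path-Following), moves from any positive vector to a prescribed target $\pi^*>0$.

**HPF Algorithm**

*Iteration 0.* Choose $\rho\in(0,1/4]$ and $v^0>0$. Set $q^0=\mathcal N(v^0,0)$.

*Iteration $k$.* Let $q=(w,v)=q^{k-1}$. For scalars $\theta$ and $\kappa$, let $\hat q(\theta,\kappa)=\mathcal N(v,\delta(\theta,\kappa))$ be the Newton point from $v$ in $\theta q+\mathcal A(\kappa\pi^*)$. If $\|\delta(0,1)\|\le2\rho$, output $\hat q(0,1)$ and stop. Otherwise let $\kappa(\theta)$ be the largest root $\kappa$ of

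$$\langle\hat q(\theta,\kappa)-\theta q,\ \hat q(\theta,\kappa)-\theta q\rangle=\kappa^2,\tag{2.6}$$

choose $\theta\in(0,1)$ with $\|\delta(\theta,\kappa(\theta))\|=\rho$, and set $q^k=\hat q(\theta,\kappa(\theta))$.

*Note 1.* For $\bar q=0$ and $\pi>0$, (2.5) is the second-order model at $t=v/\beta$ of the penalty function divided by $\gamma$, up to a constant. So our step is the Newton step of [Tse93], except that we carry $v$ rather than $t$ from one iteration to the next. The step restores $Bt=d$ if the rescaling has disturbed it. An iteration needs one factorization, three right-hand sides, and the solution of two quadratic equations in $(\theta,\kappa)$.

*Note 2.* If $q^0=q(\pi^0)$, then $q^k\in\mathcal A(\pi^k)$ with $\pi^k=\theta\pi^{k-1}+\kappa(\theta)\pi^*$. In this case the algorithm is simply a rule for updating the two penalty parameters. For $\kappa>0$, equation (2.6) asks that the extrapolated point $(\hat q-\theta q)/\kappa\in\mathcal A(\pi^*)$ have the same duality gap as the target.

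## 3. Global convergence.

We first analyze one Newton step. We then bound the length of an explicit schedule, relate lengths to step counts, and count the iterations of the HPF Algorithm. Throughout, $\rho\in(0,1/4]$ and $q^*=q(\pi^*)$.

### 3.1. Analyzing a Newton step.

Call $q=(w,v)$ *centered* if $v>0$ and $\|e-Vw\|_1\le\rho^2$. A centered point satisfies $\langle q,q\rangle\ge1-\rho^2/m$. For $q'=\mathcal N(v,\delta)$ we have $1-w'_jv'_j=\delta_j^2$. Hence

$$\langle q',q'\rangle=1-\|\delta\|^2/m,\tag{3.1}$$

and $q'$ is centered when $\|\delta\|\le\rho$. If $q=(w,v)$ is centered, then

$$m\langle q'-q,q'-q\rangle=\delta^T(e-Vw)-\|\delta\|^2\le\rho^2\|\delta\|-\|\delta\|^2.\tag{3.2}$$

**LEMMA 3.1.** *Let $v>0$, $\pi>0$ and $\zeta=\ln v(\pi)-\ln v$. Let $\mathcal N(v,\delta)$ be the Newton point from $v$ in $\mathcal A(\pi)$.*

(a) $\|\delta\|\le\exp(\|\zeta\|)-1$.

(b) *If $\|\delta\|<1$, then $\|\zeta\|\le\|\delta\|/(1-\|\delta\|)$.*

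(c) *If $(w,v)\in\mathcal A(\pi)$ is centered, then $\|\delta\|\le\rho^2$ and $\|\zeta\|\le\rho^2/(1-\rho^2)$.*

*Proof.* Applying (2.3) to $\mathcal N(v,\delta)-q(\pi)$ gives

$$0\le\sum_j\big(1-\delta_j-\exp(-\zeta_j)\big)\big(1+\delta_j-\exp\zeta_j\big)=\|\cosh\zeta-e\|^2-\|\delta-\sinh\zeta\|^2.$$

(a) The power series give $\|\sinh\zeta\|\le\sinh\|\zeta\|$ and $\|\cosh\zeta-e\|\le\cosh\|\zeta\|-1$. Add these two bounds.

(b) Define $M\ge0$ by $\sinh M=\|\sinh\zeta\|$, so that $|\zeta_j|\le M$. Since $\cosh\zeta_j-1=|\sinh\zeta_j|\tanh(|\zeta_j|/2)$, we have $\|\cosh\zeta-e\|\le\cosh M-1$. Therefore $\sinh M\le\|\delta\|+\cosh M-1$, that is, $\exp(-M)\ge1-\|\delta\|$. The claim follows from $\|\zeta\|\le\sinh M\le\exp(M)-1$.

(c) By (2.3), the left side of (3.2) is nonnegative. Hence $\|\delta\|\le\rho^2$, and (b) applies. □

The next lemma shows that each iteration reduces the separation from the target by

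$$\sigma=\rho(1-\rho)/\sqrt m.$$

Since $\cosh\sigma\le\exp\rho\le1/(1-\rho)$, we have

$$2(\cosh\sigma-1)\le\sigma^2\cosh\sigma\le\rho^2(1-\rho)/m.\tag{3.3}$$

**LEMMA 3.2.** *Suppose that $q=q^{k-1}$ is centered and that iteration $k$ does not stop.*

(a) *The point $q^k$ is well defined and centered, and $\kappa(\theta)\ge0$.*

(b) *If $\langle q,q^*\rangle\le\cosh R$, then $\langle q^k,q^*\rangle\le\cosh(R-\sigma)$.*

*Proof.* (a) Let $G(\theta,\kappa)$ be the right side of (2.6) minus the left side. It is quadratic in $\kappa$, with leading coefficient $1+\|\partial\delta/\partial\kappa\|^2/m$. Since $\hat q(\theta,0)-\theta q\in\mathcal L$, we have $G(\theta,0)\le0$. So $\kappa(\theta)$ exists, is nonnegative, and is continuous in $\theta$.

At $\theta=1$, (2.6) and (3.2) give $\|\delta(1,\kappa(1))\|\le\rho^2<\rho$.

At $\theta=0$, write $\kappa=\kappa(0)$, $\delta'=\delta(0,\kappa)$ and $\delta''=\delta(0,1)$. Suppose that $\|\delta'\|\le\rho$. By (2.6) and (3.1),

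$$1\ge\kappa\ge\kappa^2\ge1-\rho^2/m\ge15/16.$$

Applying (2.3) to $\mathcal N(v,\delta')-\kappa\mathcal N(v,\delta'')\in\mathcal L$ gives

$$\|\delta'-\kappa\delta''\|\le\sqrt m\,(1-\kappa)\le\rho^2.$$

Then $\|\delta''\|\le\frac{16}{15}(\rho+\rho^2)<2\rho$, and the iteration would have stopped. Hence $\|\delta'\|>\rho$. By continuity some $\theta\in(0,1)$ gives a step of size $\rho$, and the resulting point is centered.

(b) Fix the chosen $\theta$ and put $\kappa=\kappa(\theta)$. For $\kappa'>\kappa$, the vector $a=\hat q(\theta,\kappa')-\theta q$ lies in $\mathcal A(\kappa'\pi^*)$ and satisfies $\langle a,a\rangle\le\kappa'^2$. By (2.3),

$$0\le\langle a-\kappa'q^*,a-\kappa'q^*\rangle\le2\kappa'^2-2\kappa'\langle a,q^*\rangle.$$

Dividing by $2\kappa'$ and letting $\kappa'\downarrow\kappa$, we obtain

$$\langle q^k,q^*\rangle\le\theta\cosh R+\kappa.\tag{3.4}$$

Next, (2.6) can be written as

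$$\kappa^2=(1-\theta)\big(\langle q^k,q^k\rangle-\theta\langle q,q\rangle\big)+\theta\langle q^k-q,q^k-q\rangle.$$

Since $\langle q^k,q^k\rangle=1-\rho^2/m\le\langle q,q\rangle$, the first term is at most $(1-\theta)^2$. By (3.2) and (3.3), the second is at most $-2\theta(\cosh\sigma-1)$. Therefore

$$\kappa^2+\sinh^2\sigma\le(\cosh\sigma-\theta)^2.$$

The Cauchy–Schwarz inequality now gives

$$\kappa+\sinh\sigma\sinh R\le(\cosh\sigma-\theta)\cosh R.$$

This says that the right side of (3.4) is at most $\cosh(R-\sigma)$. □

### 3.2. Bounds on length.

Fix $D>0$ and $\Gamma\in[1,\infty]$, and put $X=\sinh(D/2)$. The function minimized in (1.2) has derivative $2\sinh r\,(\sinh r-X)/\cosh^2r$. So the minimum is attained at

$$r=\min\{D/2,\ \operatorname{arccosh}\sqrt\Gamma\}.$$

Put $s_0=(X-\sinh r)/\cosh r\ge0$ and $T=s_0+r$, so that $\Phi(D,\Gamma)=2T$. Define an even function $\lambda$ and an odd function $\mu$ on $[-T,T]$ by

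$$\lambda(s)=\frac1{\cosh r},\qquad\mu(s)=\frac sX\qquad(0\le s\le s_0),$$

$$\lambda(s)=\frac{\cosh(s-s_0)}{\cosh r},\qquad\mu(s)=\frac{s_0\cosh(s-s_0)+\sinh(s-s_0)}X\qquad(s_0\le s\le T).$$

Our schedule from $\pi^0$ to $\pi^*$ is

$$\pi(s)=\lambda(s)\,\frac{\pi^*+\pi^0}2+\mu(s)\,\frac{\pi^*-\pi^0}2,\qquad-T\le s\le T.\tag{3.5}$$

For $\Gamma=1$ it is the straight segment. For $\Gamma\ge\cosh^2(D/2)$ it is

$$\pi(s)=\frac{\sinh(D/2-s)\,\pi^0+\sinh(D/2+s)\,\pi^*}{\sinh D}.$$

**THEOREM 3.3.** *Let $\pi^0,\pi^*>0$. Then (3.5) is a schedule from $\pi^0$ to $\pi^*$ with cap $\Gamma$. For every problem that satisfies Assumption A and has $\operatorname{sep}(\pi^0,\pi^*)\le D$, its length is at most $\sqrt m\,\Phi(D,\Gamma)$.*

*Proof.* Let $\chi(s)$ be $1$ for $|s|>s_0$ and $0$ otherwise. The functions $\lambda$ and $\mu$ are continuously differentiable, with $\lambda(T)=\mu(T)=1$. They satisfy

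$$\ddot\lambda=\chi\lambda,\qquad\ddot\mu=\chi\mu\qquad(s\ne\pm s_0),\qquad\lambda\dot\mu-\dot\lambda\mu=\frac1{X\cosh r}.\tag{3.6}$$

Thus $\mu/\lambda$ increases from $-1$ to $1$, and $\pi(s)/\lambda(s)$ runs along the segment from $\pi^0$ to $\pi^*$. Since $\sqrt{\alpha\beta}$ is concave, the maximum of $\gamma=1/(\alpha\beta)$ on this segment occurs at an end. Also $\lambda^{-2}\le\cosh^2r\le\Gamma$. This proves the first assertion.

Write $q^0=q(\pi^0)$, and decompose $q(\pi(s))=P(s)+E(s)$, where

$$P(s)=\lambda(s)\,\frac{q^*+q^0}2+\mu(s)\,\frac{q^*-q^0}2.$$

By linearity, $P(s)\in\mathcal A(\pi(s))$. Hence $E$ and $\dot E$ take values in $\mathcal L$. Moreover $E(\pm T)=0$ and $\ddot P=\chi P$. The first identity in (2.4) reads

$$\langle P,P\rangle+2\langle P,E\rangle=1-\langle E,E\rangle.$$

Using the second identity in (2.4) and integrating by parts, we find

$$\begin{aligned}\frac1m\int_{-T}^T\|V^{-1}\dot v\|^2ds&=-\int_{-T}^T\big(\langle\dot P,\dot P\rangle+2\langle\dot P,\dot E\rangle+\langle\dot E,\dot E\rangle\big)ds\\&=-\big[\langle\dot P,P\rangle\big]_{-T}^T+\int_{-T}^T\chi\,\big(1-\langle E,E\rangle\big)ds-\int_{-T}^T\langle\dot E,\dot E\rangle ds\\&\le-\big[\langle\dot P,P\rangle\big]_{-T}^T+2r.\end{aligned}$$

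The inequality is (2.3), applied to $E$ and to $\dot E$.

Put $Y=(\langle q^0,q^*\rangle-1)/2$. The hypothesis on the separation says that $Y\le X^2$. We have

$$\langle\dot P,P\rangle=(1+Y)\lambda\dot\lambda-Y\mu\dot\mu,$$

which is odd in $s$. At $s=T$ we have $\dot\lambda=\tanh r$ and, by (3.6), $\dot\mu=\tanh r+1/(X\cosh r)$. Therefore

$$\frac1m\int_{-T}^T\|V^{-1}\dot v\|^2ds\le2r-2\tanh r+\frac{2Y}{X\cosh r}\le2T.$$

The interval has length $2T$, so by the Cauchy–Schwarz inequality the schedule has length at most $2T\sqrt m$. □

*Note 3.* The normalization of $t$ has little effect on this bound. Since $\ln t=\ln v-(\ln\beta)e$, the lengths measured in $t$ and in $v$ differ by at most $\sqrt m$ times the total variation of $\ln\beta$. Along (3.5), $\beta$ is convex and at least $\min\{\beta^0,\beta^*\}/\cosh r$. So this variation is at most $|\ln(\beta^*/\beta^0)|+\Phi(D,\Gamma)$.

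We now check that length counts short steps. A *$\rho$-run of $k$ steps* from $\pi^0$ to $\pi^*$ consists of positive parameters $\pi^0,\dots,\pi^k=\pi^*$ and points $q^0=q(\pi^0),q^1,\dots,q^k$. Each $q^i$, $i\ge1$, is the Newton point from $v^{i-1}$ in $\mathcal A(\pi^i)$, and each step has size at most $\rho$. Caps are defined for runs as for schedules.

**LEMMA 3.4.** (a) *Every schedule of length $L$ can be followed by a $\rho$-run of at most $1+L/(\rho(1-2\rho))$ steps, with all parameters on the schedule.*

(b) *The polygon through the parameters of a $\rho$-run of $k$ steps with cap $\Gamma$ is a schedule with cap $\Gamma$ and length at most $k\rho(1+3\rho)$.*

*Proof.* All points of a $\rho$-run are centered, so Lemma 3.1(c) applies to them.

(a) At each step, advance along the schedule until the step size first equals $\rho$ or the schedule ends. By Lemma 3.1(a) and (c), each step of size $\rho$ covers a length of at least

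$$\ln(1+\rho)-\frac{\rho^2}{1-\rho^2}\ge\rho(1-2\rho).$$

(b) Let $\zeta=\ln v(\pi^i)-\ln v(\pi^{i-1})$. By Lemma 3.1(b) and (c),

$$\|\zeta\|\le\frac\rho{1-\rho}+\frac{\rho^2}{1-\rho^2}=\frac{\rho(1+2\rho)}{1-\rho^2}\le1.6\rho.$$

By Theorem 3.3, the segment from $\pi^{i-1}$ to $\pi^i$ has cap $1$ and length at most

$$2\sqrt m\,\sinh\big(\operatorname{sep}(\pi^{i-1},\pi^i)/2\big)=2\|\sinh(\zeta/2)\|.$$

This is at most

$$\|\zeta\|\cosh(0.8\rho)\le\frac{\rho(1+2\rho)(1+\rho^2/2)}{1-\rho^2}\le\rho(1+3\rho).\qquad\square$$

### 3.3. Main convergence result.

The schedule (3.5) requires a bound on the separation. The HPF Algorithm does not.

**THEOREM 3.5.** *Under Assumption A, let $v^0>0$ and $\pi^*>0$ be arbitrary, and let $D=\operatorname{arccosh}\langle q^0,q^*\rangle$. Then the HPF Algorithm stops after at most*

$$1+\frac{\sqrt m\,D}{\rho(1-\rho)}$$

*iterations. Its output is a positive point $(w,v)\in\mathcal A(\pi^*)$ with $Vw\le e$ and $\|e-Vw\|_1\le4\rho^2$.*

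*Proof.* Let $k=\lfloor D/\sigma\rfloor$, and suppose that none of the first $k$ iterations stops. By Lemma 3.2 and (3.3), the point $q^k=(w,v)$ is centered and

$$\langle q^k,q^*\rangle\le\cosh(D-k\sigma)\le\cosh\sigma\le1+\rho^2/(2m).$$

Put $\zeta=\ln v(\pi^*)-\ln v$, $Z=\max_j\exp\zeta_j$ and $S=2\sum_j(\cosh\zeta_j-1)$. Then

$$S=2m\big(\langle q^k,q^*\rangle-1\big)+\sum_j(1-w_jv_j)\exp\zeta_j\le\rho^2(1+Z).$$

Also $S\ge(Z-1)^2/Z$. Hence $16(Z-1)^2\le Z(1+Z)$, which forces $Z<3/2$. It follows that $\|\zeta\|^2\le S\le2.5\rho^2$. By Lemma 3.1(a), iteration $k+1$ has

$$\|\delta(0,1)\|\le\exp(1.6\rho)-1\le2\rho,$$

so it stops. The output has $1-w_jv_j=\delta_j^2$ with $\|\delta\|\le2\rho<1$, which gives the remaining assertions. □

For $\rho=1/4$ the bound is $1+\frac{16}3\sqrt m\,D$.

### 3.4. Algorithm initialization.

We may always start from $v^0=e$. To estimate $D$ and the accuracy of the output, consider any solution of the linear equations in (2.1). Let $(\bar x,\bar y,\bar z)$ be feasible for $(\mathcal P)$ and $(\bar t,\bar p)$ be feasible for $(\mathcal D)$. Then $(z-\bar z)^T(t-\bar t)=\epsilon(x-\bar x)^Tx$, so

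$$\bar z^Tt+\bar t^Tz\le t^Tz+\bar t^T\bar z+\epsilon\|\bar x\|^2/4.\tag{3.7}$$

Take a target with $\epsilon=\gamma\le1$. The output of the algorithm yields a feasible solution of $(\mathcal P)$ with $t^Tz\le m\gamma$. If the barred solutions are optimal, then $\bar t^Tz$ is its error in cost. By (3.7), this error is at most $\gamma(m+\|\bar x\|^2/4)$.

If instead $\bar z,\bar t\ge\omega e$ with $\omega>0$, we apply (3.7) to $q^*=(z,t/\gamma)$. Since $2m\cosh D=e^Tz+e^Tt/\gamma$, we obtain

$$D\le\ln\frac{m+\bar t^T\bar z+\|\bar x\|^2/4}{m\omega\gamma}.$$

The algorithm does not need to know these feasible solutions.

The estimate is simpler in the case $Ae=b$, $Be=0$ considered in [Tse93, §3.4]. There (2.1) gives

$$2m(1-\cosh D)=(z-e)^T(t/\gamma-e)=\|x-e\|^2+(c^Tx+d^Ty-c^Te)/\gamma.$$

Hence $D\le\ln(2+\Delta/(m\gamma))$, where $\Delta$ is the excess of $c^Te$ over the optimal cost.

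## 4. Worst-case examples.

Let $\mathbb H=\{(\tau,h)\mid h>0\}$ be the hyperbolic plane, with metric $(d\tau^2+dh^2)/h^2$. The distance $d_{\mathbb H}$ between $(\tau,h)$ and $(\tau',h')$ is given by

$$\cosh d_{\mathbb H}-1=\frac{(\tau-\tau')^2+(h-h')^2}{2hh'}.\tag{4.1}$$

Our examples are polygons circumscribed about a parabola, padded with redundant slacks. Polygonal approximations of a conic [Pow93] and redundant constraints [DNT08] are both familiar in lower bounds for interior point methods.

Fix integers $K\ge2$ and $N\ge3$, and let $m=KN$. For $u\in\Re^2$ put

$$\ell(\phi;u)=\cos^2\phi-2u_1\sin\phi\cos\phi+2u_2\sin^2\phi.$$

Let $\phi_1=1/(2N)$, and let $\phi_1<\dots<\phi_N$ be equally spaced over one period of $\ell$, which is a half turn. Define $x(u)\in\Re^m$ by

$$x_j=\frac{\ell(\phi_j;u)}N\ \ (j\le N),\qquad x_{N+1}=N^2+\frac{u_1}N,\qquad x_j=1\ \ (j>N+1).$$

This affine map is injective. Choose $A$ of full row rank and $b$ so that its image is $\{x\mid Ax=b\}$. Choose $c$ so that $c^Tx(u)=u_2-Nu_1+\text{constant}$, and let $B=0$, $d=0$. We identify parameter pairs with the points of $\mathbb H$ having $\tau>-N$, through

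$$1/\epsilon=1+\tau/N,\qquad\gamma/\epsilon=h^2/m.\tag{4.2}$$

The fixed-ratio schedules then lie on the horocycles $h=\text{constant}$.

**LEMMA 4.1.** *These problems satisfy Assumption A. Let $\Omega\subset\mathbb H$ be a closed hyperbolic disc and let $\eta\in(0,1)$. If $K$ is large enough, and $N$ is large enough depending on $K$, then any two points of $\Omega$ satisfy*

$$|\cosh(\operatorname{sep})-\cosh d_{\mathbb H}|\le\eta\,(\cosh d_{\mathbb H}-1).\tag{4.3}$$

*Moreover, the length of any schedule in $\Omega$ lies between $\sqrt{(1-\eta)m}$ and $\sqrt{(1+\eta)m}$ times its hyperbolic length.*

*Proof.* The point $u=(0,1/2)$ gives $x>0$, so Assumption A(a) holds. A nonzero recession direction $u$ of the feasible set satisfies $u_1\ge0$ and $u_2\ge u_1\cot\phi_1$. Since $\cot\phi_1>N$, it has $u_2-Nu_1>0$. Assumption A(b) follows by the theorem of the alternative.

By (2.1), the vector $x$ belonging to $(\epsilon,\gamma)$ minimizes

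$$c^Tx/\epsilon+\|x\|^2/2-(\gamma/\epsilon)\sum_j\ln x_j$$

subject to $Ax=b$. Up to terms independent of $u$, this function is

$$\begin{aligned}F_N={}&\Big(1+\frac\tau N\Big)u_2-\tau u_1+\frac1{2N^2}\Big(u_1^2+\sum_{j=1}^N\ell(\phi_j;u)^2\Big)\\&-\frac{h^2}{KN}\Big(\sum_{j=1}^N\ln\ell(\phi_j;u)+\ln\Big(1+\frac{u_1}{N^3}\Big)\Big).\end{aligned}$$

Let $U=\{u\mid2u_2>u_1^2\}$, and put $g=\sqrt{2u_2-u_1^2}$ on $U$. With $i$ the imaginary unit,

$$\ell(\phi;u)=(\cos\phi-u_1\sin\phi)^2+g^2\sin^2\phi=\tfrac14\big|(1+g-iu_1)+(1-g+iu_1)\exp(2i\phi)\big|^2.$$

So $\ell>0$ on $U$. By Jensen's formula, the mean of $\ln\ell$ over a period is $\ln\big((u_1^2+(1+g)^2)/4\big)$. The sum of logarithms in $F_N$ is a Riemann sum. Hence, for fixed $K$ and $N\to\infty$, the function $F_N$ converges to

$$F=u_2-\tau u_1-\frac{h^2}K\ln\frac{u_1^2+(1+g)^2}4,$$

with all derivatives, uniformly on compact subsets of $U\times\mathbb H$.

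The Hessian of $F$ in $u$ is $h^2/K$ times the mean of $\nabla\ell\,\nabla\ell^T/\ell^2$, so it is positive definite. Substituting $u_2=(u_1^2+g^2)/2$ and differentiating in $(u_1,g)$, we find that $F$ is minimized at

$$u_1=(1+g)\tau,\qquad g(1+g)=\frac{2h^2}{K(1+\tau^2)},\quad g>0.\tag{4.4}$$

The functions $F_N$ are convex in $u$, so their minimizers $u^N(\tau,h)$ converge to (4.4) uniformly on $\Omega$. By the implicit function theorem, the first derivatives in $(\tau,h)$ also converge uniformly.

As $K\to\infty$, the function $g$ in (4.4) tends to zero on $\Omega$ together with its first derivatives. The set $\Omega$ is a Euclidean disc, hence convex. We may therefore take $K$, and then $N$, so large that $u_1^N-\tau$ has Lipschitz constant at most $\eta/2$ on $\Omega$. The Lipschitz constant of $u^N$ stays bounded as $N\to\infty$.

Now take two points of $\Omega$, and mark the quantities belonging to the second with primes. By (2.1),

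$$(x-x')^T\Big(\frac t\epsilon-\frac{t'}{\epsilon'}\Big)=\Big(\frac1\epsilon-\frac1{\epsilon'}\Big)c^T(x-x')+\|x-x'\|^2.$$

Since $q=(\sqrt m/h)(x,t/\epsilon)$, the left side equals $h^2+h'^2-2hh'\langle q,q'\rangle$. Therefore

$$2hh'\big(\langle q,q'\rangle-1\big)=(h-h')^2+(\tau-\tau')(u_1-u_1')-\frac{(\tau-\tau')(u_2-u_2')}N-\|x-x'\|^2.$$

Let $R^2=(\tau-\tau')^2+(h-h')^2$. The sum of the first two terms on the right differs from $R^2$ by at most $\eta R^2/2$. Since $\|x-x'\|^2\le5\|u-u'\|^2/N$, the last two terms are $O(R^2/N)$. For large $N$, comparison with (4.1) gives (4.3).

Finally, $2(\langle q,q'\rangle-1)=-\langle q-q',q-q'\rangle$. Letting the two points approach each other along a schedule and using (2.4), we see that $\|V^{-1}\dot v\|^2/m$ lies between $1-\eta$ and $1+\eta$ times $(\dot\tau^2+\dot h^2)/h^2$. □

**LEMMA 4.2.** *Let $X=\sinh(D/2)$. The points $(-X,1)$ and $(X,1)$ are at hyperbolic distance $D$. Every piecewise continuously differentiable curve joining them within $\{h^2\le\Gamma\}$ has hyperbolic length at least $\Phi(D,\Gamma)$.*

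*Proof.* The first assertion follows from (4.1). Let $H=\cosh r$, with $r\ge0$, be the greatest height on the curve, so that $\cosh^2r\le\Gamma$. By the Cauchy–Schwarz inequality,

$$\frac{\sqrt{\dot\tau^2+\dot h^2}}h\ge\frac{\dot\tau}H+|\dot h|\sqrt{\frac1{h^2}-\frac1{H^2}}.$$

The curve climbs from height $1$ to height $H$ and returns. So its length is at least

$$\frac{2X}H+2\int_1^H\sqrt{\frac1{h^2}-\frac1{H^2}}\,dh=\frac{2X}{\cosh r}+2(r-\tanh r)\ge\Phi(D,\Gamma).\qquad\square$$

**THEOREM 4.3.** *Let $D>0$, $\Gamma\in[1,\infty]$ and $0<\Lambda<\Phi(D,\Gamma)$. There exist a problem satisfying Assumption A, with $B=0$, and parameters $\pi^0,\pi^*$ with*

$$\operatorname{sep}(\pi^0,\pi^*)\le D,\qquad\epsilon^*/\epsilon^0=\gamma^*/\gamma^0<1,$$

*for which the following hold. The dimension $m$ can be taken arbitrarily large.*

(a) *Every schedule from $\pi^0$ to $\pi^*$ with cap $\Gamma$ has length at least $\sqrt m\,\Lambda$.*

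(b) *For every $\rho\in(0,1/4]$, every $\rho$-run from $\pi^0$ to $\pi^*$ with cap $\Gamma$ has at least $\sqrt m\,\Lambda/(\rho(1+3\rho))$ steps.*

*Proof.* By continuity, choose $0<D'<D$ and $\Gamma'>\Gamma$ with $\Phi':=\Phi(D',\Gamma')>\Lambda$. If $\Gamma=\infty$, take $\Gamma'=\infty$. Let $\pi^0$ and $\pi^*$ correspond under (4.2) to $(-\sinh(D'/2),1)$ and $(\sinh(D'/2),1)$. They have the same ratio $\gamma/\epsilon$, and $\epsilon^*<\epsilon^0$.

Let $\Omega$ be the closed hyperbolic disc of radius $\Phi'+1$ about the first point. It contains the second point, since $\Phi'\ge D'$. Choose $\eta$ so small that

$$(1+\eta)(\cosh D'-1)\le\cosh D-1,\qquad\sqrt{1-\eta}\,\Phi'\ge\Lambda.$$

Take $K$ and $N$ as in Lemma 4.1. If $\Gamma<\infty$, increase $N$ until any two values of $\epsilon$ on $\Omega$ have ratio at most $\Gamma'/\Gamma$. By (4.3), $\operatorname{sep}(\pi^0,\pi^*)\le D$.

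Consider a schedule with cap $\Gamma$. If it leaves $\Omega$, its initial part inside $\Omega$ has hyperbolic length at least $\Phi'$. If it stays in $\Omega$, then along it

$$h^2=m\gamma/\epsilon\le\Gamma\epsilon^0/\epsilon\le\Gamma',$$

and its hyperbolic length is at least $\Phi'$ by Lemma 4.2. In both cases Lemma 4.1 gives (a). Part (b) follows from (a) and Lemma 3.4(b). □

Theorems 3.3 and 4.3(a) together prove (1.3). Part (b) shows that the coefficient of $\sqrt m\,D$ in Theorem 3.5 is optimal for steps of size $\rho$, up to a factor $1+O(\rho)$.

*Note 4.* The end points in these examples are close to each other in the ambient metric. They have the same $h$, so

$$\|\ln v(\pi^0)-\ln v(\pi^*)\|=\|\ln x^0-\ln x^*\|.$$

At (4.4), the quadratic form $\ell$ in $(\cos\phi,\sin\phi)$ has bounded trace and determinant $g^2$, which is of order $K^{-2}$. So $|\ln\ell|=O(\ln K)$. Only $N+1$ of the $KN$ coordinates vary, and hence

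$$\lim_{N\to\infty}\frac{\|\ln v(\pi^0)-\ln v(\pi^*)\|^2}m=O\Big(\frac{(\ln K)^2}K\Big).$$

Thus the shortest schedule can exceed the ambient distance by an arbitrarily large factor. This contrasts with the factor $\sqrt2$ of [NeT02], and it is the reason for stating (1.3) in terms of separation.

*Note 5.* On the fixed-ratio segment joining the two end points, $\ln\beta$ varies by $O(1/N)$. By Note 3, the worst-case constant $2\sinh(D/2)$ is therefore approached by this segment also when length is measured in Tseng's original variable $t$.

## 5. Some extensions.

The length estimate in Theorem 3.3 uses only the linearity of $\mathcal A(\pi)$, the inequality (2.3) and the identities (2.4). It therefore applies to any smooth family of central points of a convex quadratic program or a monotone linear complementarity problem whose normalized right-hand sides depend linearly on the parameters. It applies likewise to a cone with a logarithmically homogeneous barrier $F$ of parameter $\nu$. There one puts $w=-\nabla F(v)$, so that $w^Tv=\nu$ and $\dot w^T\dot v=-\dot v^T\nabla^2F(v)\dot v$. These are the identities (2.4), with $\nu$ in place of $m$ and length measured by $\nabla^2F$.

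Our lower bound has two limitations. It concerns steps of bounded Euclidean size, and so it does not cover the long steps used in the computations of [Tse93]. Also, the dimension of the examples grows with $D$ and with the accuracy required. We do not know the exact worst-case length under a finite cap for fixed $m$. Finally, we have not tested the HPF Algorithm numerically.
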